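\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\LT}{\mathcal{L}_T}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\tH}{\tilde{H}}

\begin{document}

\title{\bf A Direct Proof of Practical Prescribed-Time Convergence of Newton Extremum Seeking with Delays and Time-Periodic Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the prescribed-time extremum seeking algorithm of Espitia, Poveda and Krstic for scalar quadratic maps with a known delay, and give a short, self-contained proof of its convergence theorem. No averaging theorem is used. The proof combines a one-period formula for a delayed integrator, an elementary bound on oscillatory integrals, and Gr\"onwall's inequality. Counterexamples show that, for some phases of the gains, the original statement is false unless the initial history is restricted. We prove it as stated for zero phases. We prove it for all phases when the history of the Hessian estimate is constant, with a frequency threshold that depends on the size and modulus of continuity of the initial function. Arbitrary small histories are also covered, with a longer settling time if the phase of the Hessian gain is positive. In all these cases the estimates hold on an infinite time horizon.
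\end{abstract}

\section{Introduction}

\subsection{Literature on extremum seeking (ES)}

Extremum seeking optimizes an unknown map by probing it with a periodic signal and demodulating the response. Krsti\'c and Wang \cite{KW} proved its stability by averaging and singular perturbations. Newton-based schemes such as \cite{GKN} also estimate the inverse Hessian, which makes the local convergence rate independent of the map.

\subsection{Literature on ES with delays}

Map delays are compensated by predictor feedback in \cite{OKT} and by a sequential predictor in \cite{MK}. Such loops are usually analyzed through averaging theorems for retarded functional differential equations (RFDEs); see \cite{HVL90} and, under weaker hypotheses, \cite{LS}. A constructive alternative \cite{ZF,JFY25,JFY26} transforms the ES loop into a small perturbation of a stable system, assumes a bound on the state, and then verifies that bound.

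\subsection{Literature on finite-in-time ES}

Fixed-time ES was obtained with nonsmooth feedback in \cite{PK}, and prescribed-time ES with unbounded gains in \cite{YK}. Espitia, Poveda and Krstic \cite{EPK} use bounded periodic gains and artificial delays instead. They call their algorithm KHV PT-ES, after the dead-beat mechanism of Hale and Verduyn Lunel \cite[Ch.~3]{HVL93} and Karafyllis \cite{Kar}. That mechanism also underlies act-and-wait control \cite{Ins}, periodic delayed feedback \cite{ZMC}, and the fixed-time input-to-state estimates of \cite{ZFW}.

The main result of \cite{EPK} is its Theorem~1.\footnote{We refer throughout to the version of \cite{EPK} in which Theorem~1 is stated on a finite horizon $[0,\bar T]$ and multivariable maps are included.} To our knowledge, the only earlier proof is the one given there. It writes the loop as an eight-dimensional RFDE and averages it. It then studies the averaged system through an input-to-state lemma, a separate boundedness claim and cascade estimates, and returns to the true system by an infinite-dimensional averaging theorem.

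\subsection{Contributions}

We estimate the true system directly. A delayed integrator of KHV type forgets its state in one period, and what remains depends only on \emph{integrals} of its input. The dither terms are large, but their integrals are small. One scalar lemma therefore gives both the settling time and the effect of the dither. Since errors are erased in every period, the horizon can be infinite.

The statement in \cite{EPK} constrains the initial function only at time zero, and in that generality it is false (Section~\ref{sec:ex}). Corollary~\ref{cor} gives its conclusions, with the original settling time, in three cases: zero phases; small histories and a nonpositive phase of the Hessian gain; and arbitrary phases under an explicit condition that constant Hessian histories near $H^\star$ satisfy. In the last case the frequency threshold depends on the size and modulus of continuity of the history, and we show that both dependences are needed.

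Several ingredients are borrowed. The algorithm and the backstepping variable $w$ below come from \cite{EPK}. Lemma~\ref{lem:reset} is the computation of \cite{HVL93,Kar}, also used in \cite{EPK}, with the input measured by its integrals instead of its supremum. Lemma~\ref{lem:osc} is the classical half-period proof of the Riemann--Lebesgue lemma. The continuation argument is standard and appears in ES in, e.g., \cite{ZF,JFY26}. Both lemmas are proved here.

\subsection{Organization}

Section~\ref{sec:pre} describes the map and the gains. Section~\ref{sec:alg} recalls the algorithm and states the two lemmas. Section~\ref{sec:main} contains the main result and its proof. Section~\ref{sec:ex} gives the counterexamples, which the proof does not use, and Section~\ref{sec:con} concludes.

\medskip
\textbf{Notation:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the maximum norm on $[-2T,0]$, and $\lceil\cdot\rceil$ is the ceiling function. $\K_\infty$ is the class of increasing homeomorphisms of $[0,\infty)$. An omitted time argument is $t$.

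\section{Preliminaries and problem description}\label{sec:pre}

\subsection{Map and dither signals}

A quadratic map with maximizer $\theta^\star$, maximum $y^\star$, Hessian $H^\star<0$ and known delay $D\ge0$ receives the input $\hat\theta(t)+a\sin(\omega(t+D))$, where $a,\omega>0$. With $\tth=\hat\theta-\theta^\star$ and $\chi(t)=\tth(t-D)$, its output is
\begin{align*}
y&=y^\star+\tfrac{H^\star}{2}(\chi+a\sin\omega t)^2\\
&=y^\star+\tfrac{H^\star}{2}\chi^2+H^\star a\chi\sin\omega t+\tfrac{H^\star a^2}{4}(1-\cos2\omega t).
\end{align*}
The demodulation signals are $M=\frac2a\sin\omega t$ and $N=-\frac{8}{a^2}\cos2\omega t$. Multiplying out, we see that $My-H^\star\chi$ and $Ny-H^\star$ both have the form
\begin{equation}\label{eq:trig}
\sum_{1\le|k|\le4}P_k(\chi(t))\,e^{ik\omega t},
\end{equation}
where the $P_k$ are polynomials that do not depend on $\omega$.

\subsection{Time-periodic gains}

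Let $T>0$ and let $\delta_\zeta,\delta_\xi\in(-1,1]$ be the phases of the two oscillators in \cite{EPK}. The gains they generate are, for $t\in\mathbb R$,
\begin{align*}
\K_T(t)&=\tfrac2T\max\{0,-\sin(\tfrac{\pi t}{T}+\pi\delta_\zeta)\}^2,\qquad \LT=\dot\K_T,\\
\K_{2T}(t)&=\tfrac1T\max\{0,-\sin(\tfrac{\pi t}{2T}+\pi\delta_\xi)\}^2.
\end{align*}
All three are bounded and Lipschitz, and $|\LT|\le2\pi/T^2$.

For $d\in\{T,2T\}$, a \emph{cycle} of $\K_d$ is an interval $[s,s+2d]$ on whose first half $\K_d$ vanishes. On the second half, $\K_d$ is nonnegative with integral one. Hence
\begin{equation}\label{eq:wait}
\begin{gathered}
\text{if }\K_d(t)\ne0,\text{ then }t-d\text{ lies in the first half}\\
\text{of the cycle containing }t.
\end{gathered}
\end{equation}
The cycles of $\K_T$ start at $(2j-\delta_\zeta)T$ and those of $\K_{2T}$ at $(4j-2\delta_\xi)T$, where $j\in\mathbb Z$.

\section{KHV prescribed-time Newton extremum seeking}\label{sec:alg}

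The algorithm of \cite{EPK} is
\begin{equation}\label{eq:alg}
\begin{aligned}
\dot{\hat\theta}&=z,\\
\dot z&=-2\K_Tz(t-T)\\
&\quad+\LT\big[\hat\theta(t-D)-\hat\theta(t-T)-\Gamma My\big],\\
\dot\Gamma&=\K_{2T}\Gamma^2\big[\hat H(t-2T)-Ny\big],\\
\dot{\hat H}&=-\K_{2T}\big[\hat H(t-2T)-Ny\big].
\end{aligned}
\end{equation}
As in \cite{EPK}, an initial function is a continuous $\phi=(\hat\theta,z,\Gamma,\hat H)^\top$ on $[-2T,0]$ with $\Gamma\hat H=1$. We put $\phi^\star=(\theta^\star,0,1/H^\star,H^\star)^\top$. The prescribed time $T^\star$ and the feedback delay $T$ satisfy
\begin{equation}\label{eq:T}
T^\star>(2-\delta_\zeta+2n)D,\qquad T=\frac{T^\star+2D}{4-\delta_\zeta+2n},
\end{equation}
where $n=\lceil(4-2\delta_\xi+\delta_\zeta)/2\rceil$. Set
\[
t_\xi=(4-2\delta_\xi)T,\qquad s_0=(2n-\delta_\zeta)T.
\]
These times start cycles of $\K_{2T}$ and $\K_T$, respectively, and \eqref{eq:T} gives
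\begin{equation}\label{eq:times}
D<T<2T\le t_\xi\le s_0,\qquad s_0+4T=T^\star+2D.
\end{equation}

Theorem~1 of \cite{EPK} asserts that there are $\rho>0$ and $\gamma\in\K_\infty$ with the following property. For each $\nu\in(0,\rho)$ and each large finite $\bar T$, there is $\bar\omega$ such that $\omega>\bar\omega$ and $|\phi(0)-\phi^\star|\le\rho$ imply
\begin{align}
|\tth(t)|&\le\nu, && T^\star+2D\le t\le\bar T,\label{eq:P1}\\
|\tth(t)|&\le\gamma(\|\phi-\phi^\star\|)+\nu, && 0\le t\le\bar T.\label{eq:P2}
\end{align}

\subsection{Error dynamics}

By the method of steps, \eqref{eq:alg} is a succession of locally Lipschitz ordinary differential equations. It therefore has a unique solution, which continues as long as it stays bounded. The function $E=\Gamma\hat H-1$ satisfies $\dot E=-\Gamma\dot{\hat H}E$ and $E(0)=0$. Thus $\Gamma\hat H=1$ along the solution.

Put $\tH=\hat H-H^\star$, so that $\Gamma\tH=1-\Gamma H^\star$. Then \eqref{eq:alg} gives, without approximation,
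\begin{align}
\dot{\tH}&=-\K_{2T}\tH(t-2T)+f_H,\label{eq:H}\\
\dot{\tth}&=z,\quad \dot z=-2\K_Tz(t-T)-\LT\tth(t-T)+f,\label{eq:z}
\end{align}
where $f=\LT\Gamma\tH\chi+f_z$ and
\[
f_H=\K_{2T}(Ny-H^\star),\qquad f_z=-\LT\Gamma(My-H^\star\chi).
\]
Let $w=z+\K_T\tth(t-T)$. By \eqref{eq:wait}, $\K_Tw(t-T)=\K_Tz(t-T)$. Hence, on all cycles of $\K_T$ that start at nonnegative times,
\begin{equation}\label{eq:cas}
\dot w=-\K_Tw(t-T)+f,\qquad \dot{\tth}=-\K_T\tth(t-T)+w.
\end{equation}

\subsection{Two elementary estimates}

The three equations in \eqref{eq:H} and \eqref{eq:cas} have the same form.

\begin{lemma}\label{lem:reset}
Let $d\in\{T,2T\}$, let $s$ start a cycle of $\K_d$, and let $\dot x=-\K_dx(t-d)+v$ on $[s,t_*)$, with $v$ piecewise continuous. Put $\kappa(t)=\int_s^t\K_d$ and $F(t)=\int_s^tv$. On the first cycle,
\begin{equation}\label{eq:reset}
x(t)=(1-\kappa(t))x(s)+F(t)-\int_s^t\K_d(r)F(r-d)\,dr.
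\end{equation}
Suppose that $|\int_Iv|\le q$ for all intervals $I\subset[s,t_*)$ of length at most $2d$. Then $|x|\le4q$ on $[s+2d,t_*)$, and on all of $[s,t_*)$ if $x(s)=0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:1}.
\end{IEEEproof}

\begin{lemma}\label{lem:osc}
Let $\lambda\ne0$ be real and let $p:[\alpha,\beta]\to\mathbb C$ be continuous, with $|p(t)-p(t')|\le q$ whenever $|t-t'|\le\pi/|\lambda|$. Then
\[
\Big|\int_\alpha^\beta p(t)e^{i\lambda t}dt\Big|\le\frac{\beta-\alpha}{2}\,q+\frac{\pi}{|\lambda|}\max|p|.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:2}.
\end{IEEEproof}

\subsection{Effect of the initial history}

Besides its size, two features of $\phi$ matter. The first is the modulus of continuity
\[
\mu(r)=\max\{|\hat\theta(u)-\hat\theta(u')|:u,u'\in[-D,0],\ |u-u'|\le r\}.
\]
It tends to zero as $r\to0$, and $\mu\le2\|\phi-\phi^\star\|$.

The second is the \emph{free response} $h$, the solution of \eqref{eq:H} with $f_H=0$ and $h=\tH$ on $[-2T,0]$. Let $b$ be the first nonnegative start of a cycle of $\K_{2T}$. Thus $b=t_\xi-4T$ if $\delta_\xi\le0$, and $b=t_\xi$ if $\delta_\xi>0$. By \eqref{eq:wait},
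\[
h(t)=\tH(0)-\int_0^t\K_{2T}(r)\tH(\min\{r-2T,0\})\,dr
\]
on $[0,b]$. By Lemma~\ref{lem:reset}, $h(t)=(1-\int_b^t\K_{2T})h(b)$ on $[b,b+4T]$, and $h=0$ afterwards. Since $\int_0^b\K_{2T}\le1$, with equality if $\delta_\xi>0$, we read off two facts.
\begin{itemize}
\item[(F1)] $|h|\le2\|\phi-\phi^\star\|$, and $|h(t)|\le|h(t_\xi)|$ for $t\ge t_\xi$.
\item[(F2)] If the history of $\hat H$ is constant, then $h$ stays between $0$ and $\tH(0)$, and $h(t_\xi)=0$.
\end{itemize}

\section{Main result, discussion and extension to multivariable static maps}\label{sec:main}

\subsection{Main result}

Fix the map, $a>0$, $D\ge0$, arbitrary phases, and $T^\star,T$ as in \eqref{eq:T}. All constants may depend on these data. We prove quantitative estimates first and then deduce \eqref{eq:P1}--\eqref{eq:P2}.

\begin{theorem}\label{thm}
For all $m,B>0$ there are $c,C,\varepsilon_0>0$, with $c$ independent of $B$, such that the following holds. Suppose that $\|\phi-\phi^\star\|\le B$, that $H^\star+h(t)\le-m$ for $t\ge0$, and that
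\[
\varepsilon:=1/\omega+\mu(\pi/\omega)\le\varepsilon_0 .
\]
Then the solution of \eqref{eq:alg} exists for all $t\ge0$, and
\begin{align}
|\tth(t)|&\le c\|\phi-\phi^\star\|+C\varepsilon, && t\ge0,\label{eq:a}\\
|\tth(t)|&\le C(\varepsilon+|h(t_\xi)|), && t\ge T^\star+2D,\label{eq:b}\\
|\tth(t)|&\le C/\omega, && t\ge T^\star+2D+4T.\label{eq:c}
\end{align}
If $\delta_\xi\le0$, then \eqref{eq:c} holds for all $t\ge T^\star+2D$.
\end{theorem}

\begin{IEEEproof}
Put $t_1=T^\star+2D+4T$ and
\[
\ell=1+\frac4T+\frac{4\pi}{T^2}\Big(1+\frac{|H^\star|}{m}\Big),\quad c=2e^{\ell t_1},\quad R=cB+1.
\]
Let $[0,t_*)$ be the maximal interval on which the solution exists and satisfies
\begin{equation}\label{eq:boot}
|\tth|+|z|<R,\qquad|\tH-h|<m/2.
\end{equation}
Both inequalities hold at $t=0$, so $t_*>0$. On this interval $\hat H\le-m/2$, so $|\Gamma|\le2/m$, and $|\tH|\le2B+m/2$ by (F1). All estimates below are for $t<t_*$. The letter $C$ denotes constants that may depend on $m$ and $B$, but not on $\omega$, $\phi$ or $t_*$.

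\emph{Step 1: the dither.} The state and $y$ are bounded by $C$, so $|\dot\Gamma|\le C$ by \eqref{eq:alg}. Also
\[
|\chi(t)-\chi(t')|\le R|t-t'|+\mu(|t-t'|),
\]
and the last term can be dropped if $t,t'\ge D$. By \eqref{eq:trig}, $f_H$ and $f_z$ are finite sums of terms $p(t)e^{ik\omega t}$ with $k\neq0$, where $p$ is $\K_{2T}$ or $\LT\Gamma$ times a polynomial in $\chi$. For every interval $I\subset[0,t_*)$ of length at most $t_1$, Lemma~\ref{lem:osc} therefore gives
\begin{equation}\label{eq:small}
\Big|\int_If_H\Big|+\Big|\int_If_z\Big|\le
\begin{cases}C\varepsilon&\text{always},\\ C/\omega&\text{if }I\subset[D,t_*).\end{cases}
\end{equation}

\emph{Step 2: the Hessian estimate.} The difference $\tH-h$ solves \eqref{eq:H} with zero history. Extend it and $f_H$ by zero to all negative times, and apply Lemma~\ref{lem:reset} from a cycle start $s\le0$. This gives
\begin{equation}\label{eq:H1}
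|\tH(t)-h(t)|\le C\varepsilon,\qquad t\ge0.
\end{equation}
Next apply the lemma to $\tH$ from $s=b$. Since $f_H=0$ on $[b,b+2T]$ and $b+2T>D$, the second bound in \eqref{eq:small} applies, and
\begin{equation}\label{eq:H2}
|\tH(t)|\le C/\omega,\qquad t\ge b+4T.
\end{equation}

\emph{Step 3: the learning dynamics.} Let $s\ge s_0$ start a cycle of $\K_T$, and suppose that $|\tH|\le\eta$ on $[s,t_*)$. By \eqref{eq:boot} and \eqref{eq:small}, the integrals of $f$ over subintervals of $[s,t_*)$ of length at most $2T$ are bounded by $q=C(\eta+1/\omega)$. Apply Lemma~\ref{lem:reset} to the two equations \eqref{eq:cas} in turn. It gives $|w|\le4q$ for $t\ge s+2T$, and then $|\tth|\le32Tq$ for $t\ge s+4T$. Since $z=w-\K_T\tth(t-T)$, property \eqref{eq:wait} yields
\begin{equation}\label{eq:late}
|\tth(t)|+|z(t)|\le C(\eta+1/\omega),\qquad t\ge s+4T.
\end{equation}
Now recall \eqref{eq:times}. By \eqref{eq:H1} and (F1), we may take $s=s_0$ and $\eta=C\varepsilon+|h(t_\xi)|$, which gives \eqref{eq:b}. By \eqref{eq:H2}, we may take $s=s_0+4T$ and $\eta=C/\omega$, which gives \eqref{eq:c}. If $\delta_\xi\le0$, then $b+4T=t_\xi\le s_0$, so $\eta=C/\omega$ is already allowed for $s=s_0$.

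\emph{Step 4: the transient and continuation.} Let $V(t)$ be the maximum of $|\tth|+|z|$ over $[-2T,t]$. Integrate \eqref{eq:z}, using \eqref{eq:small} and $|\Gamma\tH|=|1-\Gamma H^\star|\le1+2|H^\star|/m$. For $t\le t_1$,
\[
V(t)\le2\|\phi-\phi^\star\|+C\varepsilon+\ell\int_0^tV(r)\,dr.
\]
Use Gr\"onwall's inequality for $t\le t_1$, and \eqref{eq:late} with $s=s_0+4T$ and $\eta=C/\omega$ for $t\ge t_1$. On all of $[0,t_*)$ we obtain
\begin{equation}\label{eq:all}
|\tth|+|z|\le c\|\phi-\phi^\star\|+C\varepsilon,
\end{equation}
which gives \eqref{eq:a}. Choose $\varepsilon_0$ so that $C\varepsilon_0\le\min\{1/2,m/4\}$ in \eqref{eq:H1} and \eqref{eq:all}. Then $|\tth|+|z|\le R-1/2$ and $|\tH-h|\le m/4$ on $[0,t_*)$. If $t_*$ were finite, the bounded solution would continue past $t_*$ with \eqref{eq:boot} still valid. Hence $t_*=\infty$.
\end{IEEEproof}

\begin{corollary}[Theorem 1 of \cite{EPK}, corrected]\label{cor}
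There are $\rho>0$ and a linear $\gamma\in\K_\infty$ such that, for every $\nu>0$, the bounds \eqref{eq:P1}--\eqref{eq:P2} hold with $\bar T=\infty$ for all $\omega$ above a threshold $\bar\omega$, in each of the following cases.
\begin{itemize}
\item[(i)] The phases are arbitrary, $H^\star+h\le H^\star/2$ on $[0,\infty)$, and $h(t_\xi)=0$. This includes every $\phi$ with $|\phi(0)-\phi^\star|\le\rho$ whose $\hat H$-component is constant.
\item[(ii)] $\delta_\zeta$ is arbitrary, $\delta_\xi\le0$, and $\|\phi-\phi^\star\|\le\rho$. For $\delta_\xi>0$ the same holds with $T^\star+2D+4T$ in place of $T^\star+2D$.
\item[(iii)] $\delta_\zeta=\delta_\xi=0$ and $|\phi(0)-\phi^\star|\le\rho$.
\end{itemize}
In (i), $\bar\omega$ depends on $\phi$ only through bounds on $\|\phi-\phi^\star\|$ and on the function $\mu$. In (ii) and (iii), it does not depend on $\phi$.
\end{corollary}

\begin{IEEEproof}
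Take $c,C,\varepsilon_0$ from Theorem~\ref{thm} for $m=|H^\star|/2$ and $B=1$. Put $\rho=\min\{1,|H^\star|/4,\varepsilon_0/4\}$ and $\gamma(r)=(c+2C)r$.

(i) Apply the theorem with the same $m$, hence the same $c$, and any $B\ge\|\phi-\phi^\star\|$. Since $\varepsilon\to0$ as $\omega\to\infty$, the claim follows from \eqref{eq:a} and \eqref{eq:b}. Constant Hessian histories qualify by (F2).

(ii) By (F1), $H^\star+h\le-m$. Also $\mu\le2\|\phi-\phi^\star\|\le\varepsilon_0/2$. Use \eqref{eq:a} and \eqref{eq:c} with $\bar\omega=\max\{2/\varepsilon_0,C/\nu\}$.

(iii) Both gains start a cycle at $0$ and $D<T$, so the solution depends on $\phi$ only through $\phi(0)$. Replace $\phi$ by the constant $\phi(0)$ and use (ii).
\end{IEEEproof}

\subsection{Discussion on the main result}

Consider constant initial functions with $\hat H(0)<0$, as in the scalar simulation of \cite{EPK}. Then $\mu=0$, and by (F2) Theorem~\ref{thm} applies with $m=\min\{|\hat H(0)|,|H^\star|\}$. For all phases and all large $\omega$,
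\[
|\hat\theta(t)-\theta^\star|\le C/\omega,\qquad t\ge T^\star+2D,
\]
uniformly on compact sets of such data. For these data the result is thus semi-global and valid on an infinite horizon. Both questions are raised in \cite[Sec.~IV-C]{EPK}.

\begin{remark}
The condition $h(t_\xi)=0$ is where the original argument needs correction. Lemma~1 of \cite{EPK} would imply it for every history. When $\delta_\xi>0$, however, the cycle ending at $t_\xi$ begins before time zero. The filter then reads part of the history, which need not be constant, and the cancellation can fail.
\end{remark}

\subsection{Multivariable static maps without delay}

In the multivariable algorithm of \cite[Sec.~IV-D]{EPK}, $D=0$, $\hat\theta$ and $z$ are vectors, and $\hat H$ and $\Gamma$ are matrices with $\dot\Gamma=-\Gamma\dot{\hat H}\Gamma$. The probing frequencies are fixed multiples of $\omega$. Assume they are chosen so that, for frozen $\hat\theta$, the means of $My$ and $Ny$ are $H^\star\tth$ and $H^\star$.

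Then \eqref{eq:trig} holds with finitely many fixed nonzero real $k$, and \eqref{eq:H}--\eqref{eq:cas} are unchanged. Both lemmas hold for vector and matrix values. Replace the hypothesis $H^\star+h\le-m$ by the requirement that all singular values of $H^\star+h$ be at least $m$. Then \eqref{eq:boot} again gives $|\Gamma|\le2/m$ in operator norm, so Theorem~\ref{thm} holds with the same proof and $\varepsilon=1/\omega$.

\section{Counterexamples}\label{sec:ex}

Take $\delta_\zeta=0$ and $\delta_\xi=1$. Then $T^\star+2D=6T$ and $t_\xi=2T$. The gain $\K_{2T}$ is positive on $(0,2T)$ and zero on $[2T,4T]$.

\subsection{A bound on $\phi(0)$ does not prevent blow-up}

Let $\tth=z=0$ on $[-2T,0]$. Let $\hat H=-A<0$ on $[-2T,-T]$, and let $\hat H$ be affine on $[-T,0]$ with $\hat H(0)=H^\star$. Then $\phi(0)=\phi^\star$. Suppose the solution exists on $[0,T]$. There $\tth=0$, so $|Ny|\le n_0$ with $n_0$ independent of $A$ and $\omega$. Hence
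\[
\hat H(T)\ge H^\star+(A-n_0)/2 .
\]
For large $A$, the function $\hat H$ has a zero, which contradicts $\Gamma\hat H=1$. So the solution blows up by time $T$, for every $\omega$.

If $D>0$ and $\omega$ is fixed, a large history of $\hat\theta$ has the same effect, even with Hessian history $H^\star$. Take $\tth(r)=A\psi(r+D)$, where $\psi\not\equiv0$ is continuous and supported in a subinterval of $(0,D)$ on which $N<0$. Then $\hat H(D)$ would be quadratic in $A$, with leading coefficient $\frac{H^\star}{2}\int_0^D\K_{2T}N\psi^2>0$. Thus $\bar\omega$ in Corollary~\ref{cor}(i) must depend on the size of $\phi$.

\subsection{Small histories can delay settling}

Fix a small $z_0\ne0$, and take $\tth(r)=0$, $z(r)=z_0$ and $\tH(r)=\eta r/T$ on $[-2T,0]$. Then $\mu=0$ and $h(2T)=\eta$. Below, $O(\cdot)$ refers to $\eta\to0$, uniformly in $\omega\ge\eta^{-2}$. Theorem~\ref{thm} applies for small $\eta\neq0$, and \eqref{eq:H1} gives
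\begin{equation}\label{eq:res}
\tH=O(\eta)\text{ on }[0,\infty),\quad \tH=\eta+O(\eta^2)\text{ on }[2T,4T].
\end{equation}

On a cycle $[s,s+2T]$ with $s\in\{0,2T,4T\}$, put $F(t)=\int_s^tf$. This function vanishes on the first half of the cycle. It is $O(\eta)$, and by \eqref{eq:small} the contribution of $f_z$ to it is $O(\eta^2)$. Applying \eqref{eq:reset} to \eqref{eq:cas} gives $w=(1-\kappa)z(s)+F$, and then
\begin{equation}\label{eq:map}
z(s+2T)=F(s+2T),\quad \tth(s+2T)=Tz(s)+\int_s^{s+2T}\!\!F.
\end{equation}
Here we used that $1-\kappa(r)$ and $\K_T(r)(r-s-T)$ have integrals $3T/2$ and $T/2$ over the cycle.

The first cycle ends with $\tth(2T)=Tz_0+O(\eta)$ and $z(2T)=O(\eta)$. On the second, $w=O(\eta)$, so $\tth=Tz_0(1-\kappa)+O(\eta)$. By \eqref{eq:res}, \eqref{eq:map} and integration by parts,
\begin{align*}
z(4T)&=\frac{\eta Tz_0}{H^\star}\int_{3T}^{4T}\LT(t)\big(1-\kappa(t-D)\big)dt+O(\eta^2)\\
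&=\frac{\eta Tz_0}{H^\star}J+O(\eta^2),
\end{align*}
where $J=\int_{3T}^{4T}\K_T(t)\K_T(t-D)\,dt$ is positive because $D<T$. On the third cycle $\tth=O(\eta)$, so there $F=O(\eta^2)$. By \eqref{eq:map},
\begin{equation}\label{eq:fail}
\tth(T^\star+2D)=\frac{T^2z_0J}{H^\star}\,\eta+O(\eta^2).
\end{equation}
For a fixed small $\eta\ne0$, this stays away from zero as $\omega\to\infty$. Hence \eqref{eq:P1} fails for smooth initial functions arbitrarily close to $\phi^\star$ in the maximum norm.

Finally, let $D>0$ and take the histories $\tH=0$, $z=z_0$ and $\tth(r)=\sigma\sin(\omega(r+D))$, with $\sigma\ne0$ small. On $[0,D]$ the map sees a dither of amplitude $a+\sigma$. Lemma~\ref{lem:osc} and \eqref{eq:small} give $\tH(2T)=\eta+O(1/\omega)$, where now
\[
\eta=H^\star\big((1+\sigma/a)^2-1\big)\int_0^D\K_{2T}.
\]
Since $h=0$ and $\mu\le2|\sigma|=O(\eta)$, the bound \eqref{eq:H1} gives $\tH=O(\eta)$. So \eqref{eq:res} holds again, and \eqref{eq:fail} follows as before. Thus $\bar\omega$ in Corollary~\ref{cor}(i) must also depend on $\mu$.

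\section{Conclusion}\label{sec:con}

For quadratic maps, practical prescribed-time convergence of KHV PT-ES follows from a one-period formula for the delayed integrator, once its input is measured by integrals. The argument needs no averaging theorem and shows which conditions the initial history has to meet. Under the conditions of Corollary~\ref{cor}, the estimates hold for all future times. Nonquadratic maps and dynamic plants are not treated here.

\appendices

\section{Proof of Lemma \ref{lem:reset}}\label{app:1}

On the first half of the cycle, $x=x(s)+F$. By \eqref{eq:wait}, on the whole cycle
\[
\dot x(t)=-\K_d(t)\big[x(s)+F(t-d)\big]+v(t),
\]
where the product is zero whenever $\K_d(t)=0$. Integration gives \eqref{eq:reset}, and hence $|x(t)|\le(1-\kappa(t))|x(s)|+2q$. The same holds on every later cycle. Since $\kappa=1$ at the end of a cycle, each later cycle starts with $|x|\le2q$, and so $|x|\le4q$ throughout it. If $x(s)=0$, this bound also holds on the first cycle. \hfill$\blacksquare$

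\section{Proof of Lemma \ref{lem:osc}}\label{app:2}

Let $r=\pi/|\lambda|$, and call the integral $I$. If $\beta-\alpha\le r$, the bound is immediate. Otherwise, since $e^{i\lambda r}=-1$,
\[
I=-\int_{\alpha-r}^{\beta-r}p(t+r)e^{i\lambda t}dt.
\]
Add this to the definition of $I$. Then $2I$ equals $\int_\alpha^{\beta-r}(p(t)-p(t+r))e^{i\lambda t}dt$ plus two integrals over intervals of length $r$. Therefore $2|I|\le(\beta-\alpha)q+2r\max|p|$. \hfill$\blacksquare$

\end{document}
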